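# The Exact Sample Cost of Learning Action-Sufficient State Representations under Arbitrary Distractors

Claude

*Autonomous unpublished manuscript*

## Abstract

Action-sufficient state representations (ASRs) keep only the part of an environment that can affect reward, in the hope of making control cheap to learn. We determine how cheap. A learner has $N$ candidate encoders, one of which outputs the ASR, and all other state variables may depend arbitrarily on past states and actions. For every finite latent task, and $N$ superpolynomial in $n$, we show that the minimax suboptimality after $n$ episodes is $(1-o(1))\,\rho(\log N/n)$. The function $\rho$ trades lost value against a directed information, and it is given by a Bellman equation in the task alone. When $n\gg\log N$ the risk is therefore $(\Gamma+o(1))\log N/n$. A single learner that does not know the task attains this constant, within any factor $1+\eta$, on all minimal tasks. We also give a finite-sample guarantee for unknown stochastic dynamics whose states are separated by rewards within $D$ steps. It is polynomial except for a factor $A^D$, where $A$ is the number of actions, and this factor is necessary.

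## 1 Introduction

An agent that learns from images must find out which of the things it sees matter. In a racing game, the position of the car affects the score, whereas the skid marks do not. The skid marks are nevertheless hard to dismiss. They respond to the steering, they persist, and they record how the car has been driven. An encoder that relies on them may look correct under a poor driver and fail under a good one.

Huang et al. (2022) described this situation with a structural model. Their ASR consists of the state variables with a directed path to the reward. The remaining variables, which we call distractors, may be driven by the action and by the ASR itself. They proposed learning the ASR through conditional mutual information, from data collected by a random or suboptimal policy, and reported gains in sample efficiency.

The theory of these gains is incomplete. Existing polynomial guarantees typically assume that distractors have no memory or ignore the agent (Du et al., 2019; Efroni et al., 2022a). Without such assumptions, one can evaluate the $N$ encoders separately, or use importance sampling at a cost exponential in the horizon (Kearns et al., 1999). On some tasks little more is possible (Modi et al., 2020). These results do not say what a given task costs, or which mutual information measures that cost.

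We answer both questions. Our contributions are the following:

- We find the minimax risk of ASR learning for every finite task, including the leading constant, at every ratio of $n$ to $\log N$ (Theorem 1).
- We show that when $n\gg\log N$, not knowing the latent dynamics and rewards costs an arbitrarily small factor (Theorem 2).
- Under a quantitative form of faithfulness, we give a finite-sample bound for unknown stochastic dynamics and arbitrary distractors (Theorem 3).
- We show that random data collection can be exponentially more expensive than interaction, and that the depth dependence in Theorem 3 is necessary (Propositions 2 and 3).

## 2 Environment Model with Arbitrary Distractors

A *task* $P$ describes the ASR by itself. It has finite state sets $\mathcal S_1,\dots,\mathcal S_{H+1}$ of size at most $S$, of which the first and last are singletons. It also has $A$ actions, a finite reward set $\mathcal R\subset[0,1]$, and a kernel $P(r,s'\mid s,a)$. Rewards sum to at most one along every possible path. We write $V^*$ and $Q^*$ for the optimal value functions, and $g(s,a)=V^*(s)-Q^*(s,a)$ for the gap.

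The agent perceives $y_{t+1}=(r_{t+1},o_{t+1})$, and its history is $\tau_t=(o_1,a_1,y_2,\dots,a_{t-1},y_t)$. Given the entire past, the next step is generated by

$$
\begin{cases}
(r_{t+1},s_{t+1})\sim P(\cdot\mid s_t,a_t),\\
o_{t+1}\sim Z(\cdot\mid s_{1:t+1},\tau_t,a_t,r_{t+1}).
\end{cases}\tag{1}
$$

We call $Z$, together with its finite observation set and the law of $o_1$, a *sensor*. It is otherwise unrestricted. A task and a sensor form an *environment*.

Integrating the distractors out of the model of Huang et al. gives (1). Conversely, when rewards are noise-free, every sensor arises in this way, because distractors can store the past and the sensor's randomness. When rewards are noisy, (1) also lets observations react to the realized reward, as a displayed score does.

A *policy* $\pi$ chooses actions from histories, possibly at random. Its loss, and the smallest loss that the sensor permits, are

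$$
\Delta(Z,\pi)=\mathbb E^\pi\Big[V^*(s_1)-\sum_{t=1}^H r_{t+1}\Big]=\mathbb E^\pi\sum_{t=1}^H g(s_t,a_t),\qquad \Delta(Z)=\min_\pi\Delta(Z,\pi).
$$

**Definition 1 (ASR learning).** An *encoder* $\phi$ maps each history $\tau_t$ into $\mathcal S_t$. It *realizes* an environment if $\phi(\tau_t)=s_t$ almost surely under every policy. A learner is given a set $\Phi$ of encoders, plays $n$ episodes adaptively, and outputs a policy $\hat\pi$. The minimax risk of the task is

$$
\mathrm{Risk}(n,N)=\sup_{|\Phi|\le N}\ \inf_{\text{learner}}\ \sup_{Z\text{ realized by some }\phi\in\Phi}\ \mathbb E\,\Delta(Z,\hat\pi).
$$

The first supremum also ranges over observation sets.

Encoders may be recurrent, so a single observation need not determine the ASR. We do assume that the history determines it. When the physical variables cannot be recovered, $s_t$ should be read as a finite information state (Subramanian et al., 2022).

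### 2.1 Lost Value and Leaked Information

A learner that is unsure of the encoder effectively sees the task through an imperfect sensor. It makes progress when later events reveal something about a state that it could not decode. The next definition measures this effect.

**Definition 2 (Leakage).** For any sensor, realized by an encoder or not, let

$$
I(Z,\pi)=\sum_{t=1}^H I^\pi(s_t;\,y_{t+1}\mid\tau_t,a_t),\qquad C(Z)=\max_\pi I(Z,\pi).
$$

We call $C(Z)$ the *leakage* of $Z$, and put

$$
\rho(c)=\sup\{\Delta(Z):C(Z)\le c\}.
$$

Let $\Gamma=\Gamma(P)$ be the smallest constant such that $\Delta(Z)\le\Gamma\,C(Z)$ for every $Z$.

Logarithms are natural. Thus $\Gamma$ is the most value that a sensor can withhold for each nat that it leaks.

**Proposition 1.** *(i) The function $\rho$ is nondecreasing and concave, $\Gamma$ is finite, and $\rho(c)/c\to\Gamma$ as $c\downarrow0$.*

*(ii) For distributions $b$ on $\mathcal S_t$ and budgets $c\ge0$, set $W_{H+1}=0$ and*

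$$
W_t(b,c)=\max_a\ \inf\big\{\mathbb E[r+W_{t+1}(b_y,c_y)]\ :\ I(s;y)+\mathbb E\,c_y\le c\big\}.\tag{2}
$$

*Here $s\sim b$, $(r,s')\sim P(\cdot\mid s,a)$, and $b_y$ is the law of $s'$ given $y$. The infimum is over variables $y=(r,o)$ with at most $S^2|\mathcal R|+2$ values and over budgets $c_y\ge0$, with $\inf\emptyset=\infty$. Then $\rho(c)=V^*(s_1)-W_1(\delta_{s_1},c)$.*

All proofs are in the appendices.

## 3 The Exact Cost of Learning ASRs

**Known tasks.** Our first theorem gives $\rho$ its operational meaning.

**Theorem 1 (Minimax risk).** *For every task and all $n,N\ge1$,*

$$
\mathrm{Risk}(n,N)\le\rho\Big(\frac{\log N}{n}\Big).
$$

*For a fixed task, along every sequence with $n\ge2$ and $\log N/\log n\to\infty$,*

$$
\mathrm{Risk}(n,N)\ge(1-o(1))\,\rho\Big(\frac{\log N}{n}\Big).
$$

*If all training actions must be uniformly random, both statements hold with $\rho_{\rm unif}(c)=\sup\{\Delta(Z):I(Z,\mathrm{unif})\le c\}$ in place of $\rho$.*

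The lower bound hides the ASR among $N-1$ decoys that respond to the agent's actions. The learner sees every decoy and may steer by any of them. Even so, it gains essentially nothing from them until about $\log N$ nats have leaked.

**Unknown tasks.** We need a truncated bisimulation distance, in the style of Ferns et al. (2004). Let $z,\tilde z$ be states in the same layer, possibly of different tasks. Set $d_0=0$, let all distances vanish in layer $H+1$, and define

$$
d_{k+1}(z,\tilde z)=\max_a\ \min_{\text{couplings}}\ \mathbb E\max\{\mathbf 1[r\ne\tilde r],\ d_k(z',\tilde z')\}.\tag{3}
$$

The couplings are between the outcomes $(r,z')$ and $(\tilde r,\tilde z')$ of action $a$. Each $d_k$ is a pseudometric bounded by one. It is nondecreasing in $k$, and constant once $k$ reaches the number of remaining steps.

A task is *minimal* if every state is reachable and distinct states in a layer have $d_H>0$.

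**Theorem 2 (Adaptation to the task).** *Fix the state, action and reward sets, and fix $\eta>0$. There is a learner, given only these data, $n$ and $\Phi$, with the following property. For every minimal task $P$, as $N\to\infty$ and $n/\log N\to\infty$,*

$$
\mathbb E\,\Delta(Z,\hat\pi)\le\big((1+\eta)\,\Gamma(P)+o(1)\big)\frac{\log N}{n},
$$

*uniformly over classes with $|\Phi|\le N$ and over the sensors that they realize.*

By Theorem 1, even a learner that is told $P$ cannot improve on the constant $\Gamma(P)$.

**Remarks.** 1) Neither the number of distractors nor their dynamics appears in these bounds. 2) The theorems confirm that a conditional mutual information governs ASR learning. It differs from the objective of Huang et al. in that it counts the next observation as well as the reward, and is evaluated under the most revealing policy. 3) The lower bound concerns large encoder classes. A small class can be searched one encoder at a time.

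## 4 Policy Learning under Faithfulness

Theorem 2 is asymptotic, and $\Gamma$ can be exponential in $H$. We now give a structural condition under which learning is efficient at finite sample sizes. It is an analogue of strong faithfulness in causal discovery (Zhang & Spirtes, 2003).

**Definition 3.** Let $1\le D\le H$ and $0<\beta\le1$. A task is *$(D,\beta)$-faithful* if $d_D(s,\tilde s)\ge\beta$ for all distinct states in the same layer.

In a factored model, $d_D$ depends only on the variables with a directed path of length at most $D$ to the reward. The condition therefore asks that the recursive definition of the ASR stop within $D$ rounds, with effects of size at least $\beta$.

**Theorem 3 (Faithful tasks).** *(i) Every $(D,\beta)$-faithful task satisfies $\Gamma\le2HDA^D/\beta^2$, whatever its number of states.*

*(ii) There is a learner, given only $n,\Phi,D,\beta$ and the state, action and reward sets, such that in every realized environment whose task is $(D,\beta)$-faithful,*

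$$
\mathbb E\,\Delta(Z,\hat\pi)\le\frac{250H}{\beta}\sqrt{\frac{SDA^{D+1}(\log N+\lambda_n)}{n}}+\frac1n,
$$

*where $\lambda_n=HS^2A|\mathcal R|\log(2+4HS|\mathcal R|n^2/\beta)$.*

The latent dynamics may be stochastic. No reachability, coverage, mixing or local reset assumption is used.

## 5 Examples

### 5.1 Copying Task

The first step pays nothing. In each of the next $T$ steps, with $T$ even, the state is a fresh fair bit and the reward is $\mathbf 1[a_t=s_t]/T$. This task is $(1,1)$-faithful.

**Proposition 2.** *For the copying task,*

$$
\rho(c)=\min\Big\{\frac{c}{2T\log2},\frac12\Big\},\qquad \rho_{\rm unif}(Te^{-T/8})\ge\frac14.
$$

Interaction thus achieves risk $\varepsilon$ with $\log_2N/(2T\varepsilon)$ episodes. Random data need at least $e^{T/8}\log N/T$ episodes to achieve risk $1/5$, for large $N$. This happens although random actions visit every ASR state and every reward reveals that state. Separating data collection from policy learning can therefore be very costly.

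### 5.2 Lock with Side Locks

Our second example is a long combination lock. Each of its keys can be tested by opening a side lock of length $D$.

**Proposition 3.** *For $A\ge2$, $D\ge1$ and $0<\beta\le1/2$, there is a $(D,\beta)$-faithful task with $S\le AD+1$ and $H=O(D+\log(1/\beta))$ such that $\rho(9\beta^2A^{-D})\ge1/4$.*

Hence $\Gamma\ge A^D/(36\beta^2)$ for this task, and Theorem 3(i) is tight up to a factor $O(HD)$.

## 6 Related Work

Structured world models separate reward-relevant variables from the rest (Huang et al., 2022; Y.-R. Liu et al., 2023), and bisimulation objectives pursue the same goal (Freed et al., 2026). Their guarantees concern identifiability or sufficiency.

Sample complexity has mainly been studied in Block MDPs, where the observation depends only on the current latent state (Du et al., 2019; Amortila et al., 2024; Kandemir & Çelikok, 2026). Distractors with memory have been handled when they are exogenous, assuming nearly deterministic dynamics (Efroni et al., 2022a), an observed factorization (Efroni et al., 2022b), or local resets (Mhammedi et al., 2024). Modi et al. (2020) prove hardness of selecting an abstraction on a family of trees. The effective horizon of Laidlaw et al. (2023) is another depth parameter that enters sample bounds exponentially.

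The closest general theory is that of the decision-estimation coefficient (Foster et al., 2021; 2022) and its extension to aggregated models (H. Liu et al., 2025). Its upper and lower bounds are in general separated by an estimation term, which here is $\log N$. Theorem 1 closes that gap for ASR learning and identifies the constant.

Several of our tools are borrowed. Lemma 1 is the Bayesian information argument of Russo & Van Roy (2016) and Lattimore & Szepesvári (2019), applied to aggregated models as in H. Liu et al. (2025). The decoupling step in Appendix E also comes from this literature. The lower bound adapts soft covering (Wyner, 1975; Han & Verdú, 1993; Cuff, 2016) to a learner that sees the codebook and controls the channel. The sum $I(Z,\pi)$ is a form of directed information (Massey, 1990).

## 7 Conclusions and Future Work

The worst-case cost of learning an ASR is determined by one function of the latent task, which measures how much value a sensor can withhold at a given leakage. Our results are statistical: the learners come from a minimax theorem and are not computationally efficient. We also assume finite tasks and exact realizability, and a particular encoder class may be easier than the worst class of its size. Efficient algorithms, continuous ASRs and misspecified encoders remain open.

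# Appendices

## A Notation and Three Lemmas

Let $K(s',y\mid s,\tau,a)$ be the conditional law of $(s_{t+1},y_{t+1})$ given $(s_t,\tau_t,a_t)$. Let $L(y\mid s,\tau,a)$ be its $y$-marginal, and let $\bar L(y\mid\tau,a)$ be the law of $y_{t+1}$ given $(\tau_t,a_t)$. These kernels do not depend on the policy, whose factors cancel on conditioning. On null events we choose any $K$ whose $(r,s')$-marginal is $P$. Then

$$
I(Z,\pi)=\mathbb E^\pi\sum_t\mathrm{KL}\big(L(\cdot\mid s_t,\tau_t,a_t)\,\|\,\bar L(\cdot\mid\tau_t,a_t)\big).\tag{4}
$$

Generating the whole episode from $K$ preserves the law of each tuple $(s_t,\tau_t,a_t,s_{t+1},y_{t+1})$, by induction on $t$. It therefore preserves $\Delta$ and $I$. We pass to this *Markov version* whenever convenient.

A *mixture* of environments draws one of them at the start of the episode. The quantities above are defined for mixtures in the same way. A mixture of sensors for $P$ is again a sensor for $P$, since the first line of (1) holds in each component. Also, $\Delta(Z)$ and $C(Z)$ are the averages of their conditional values given $o_1$, because a policy can be chosen separately for each $o_1$.

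For a finite set $\mathcal M$ of tasks, its *union* has states $(M,s)$ with $M\in\mathcal M$. It has several start states, and we allow any joint law of the start state and $o_1$. If $\Phi$ realizes an environment with task in $\mathcal M$, then one of the $N|\mathcal M|$ encoders $\tau\mapsto(M,\phi(\tau))$ realizes it as an environment for the union. Lemmas 1 and 2 apply to unions.

**Lemma 1.** *Let $\mathcal E$ be a family of environments on common finite sets, each realized by one of $N$ given encoders. Let $\ell(Z,\alpha)$ be a bounded loss, affine in $Z$, with $\alpha$ in a finite set. Suppose every finite mixture $Z$ from $\mathcal E$ satisfies $\min_\alpha\ell(Z,\alpha)\le F(C(Z))$, where $F$ is concave and nondecreasing. Then some $n$-episode learner satisfies $\mathbb E\,\ell(Z,\hat\alpha)\le F(\log N/n)$ for all $Z\in\mathcal E$.*

*Proof.* There are finitely many deterministic learners. By the minimax theorem, it suffices to bound the Bayes risk under each finitely supported prior.

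Let $J$ be the index of the realizing encoder, and let $Z_k$ be the posterior mixture before episode $k$. In that episode, play a policy attaining $C(Z_k)$. Since $s_t=\phi_J(\tau_t)$, conditionally on the earlier episodes we have

$$
I(J;\text{episode }k)\ge\sum_tI(J;y_{t+1}\mid\tau_t,a_t)\ge\sum_tI(s_t;y_{t+1}\mid\tau_t,a_t)=C(Z_k).
$$

The chain rule gives $\sum_k\mathbb E\,C(Z_k)\le\log N$.

Draw $k$ uniformly from $\{1,\dots,n\}$ and output a minimizer of $\ell(Z_k,\cdot)$. Since $\ell$ is affine, the Bayes risk is at most $n^{-1}\sum_k\mathbb E\,F(C(Z_k))$. Jensen's inequality finishes the proof. ∎

Histories are themselves the states of a layered decision process with kernel $\bar L$. Thus (3) defines a distance $d_D(s,\tau)$ between a latent state and a history.

**Lemma 2.** *For every sensor, policy $\pi$, time $t$ and depth $D$,*

$$
\mathbb E^\pi d_D(s_t,\tau_t)^2\le\tfrac12DA^D\,C(Z).
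$$

*Proof.* Use the Markov version, and put $\epsilon(s,\tau,a)=\mathrm{TV}(L(\cdot\mid s,\tau,a),\bar L(\cdot\mid\tau,a))$. Draw $(s',y)$ from $K$, and couple $y$ maximally with a draw from $\bar L$. This coupling gives

$$
d_{k+1}(s,\tau)\le\max_a\big\{\epsilon(s,\tau,a)+\mathbb E_K\,d_k(s',(\tau,a,y))\big\}.
$$

Unrolling the recursion bounds $d_D(s_t,\tau_t)$ by the expected sum of $\epsilon$ over at most $D$ steps, under an action rule that may see the state. The law of these steps has density at most $A^D$ with respect to their law under uniform actions. By Jensen and Cauchy–Schwarz,

$$
d_D(s_t,\tau_t)^2\le DA^D\,\mathbb E^{\rm unif}\Big[\sum_{j=t}^{H}\epsilon(s_j,\tau_j,a_j)^2\ \Big|\ s_t,\tau_t\Big].
$$

Average under $\pi$. Then apply Pinsker's inequality and (4) to the policy that follows $\pi$ before time $t$ and acts uniformly afterwards. ∎

Suppose the task is $(D,\beta)$-faithful, and let $\psi(\tau)$ be a state nearest to $\tau$ in $d_D$. If $d_D(s,\tau)<\beta/2$, then $\psi(\tau)=s$. Markov's inequality therefore gives, for every $\pi$,

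$$
\sum_{t=1}^H\Pr{}^\pi\big(\psi(\tau_t)\ne s_t\big)\le\frac{2HDA^D}{\beta^2}\,C(Z).\tag{5}
$$

**Lemma 3 (Rounding).** *For $\zeta\in(0,1)$ there is a set $\mathcal M_\zeta$ of tasks with $\log|\mathcal M_\zeta|\le HS^2A|\mathcal R|\log(2+S|\mathcal R|/\zeta)$ and the following property. Every task can be replaced by a member of $\mathcal M_\zeta$, keeping the sensor, so that realizing encoders remain realizing. The replacement moves each state by at most $H\zeta$ in every $d_k$, the law of an episode by at most $H\zeta$ in total variation, and the loss of each policy by at most $2H\zeta$.*

*Proof.* Let $q=\lceil S|\mathcal R|/\zeta\rceil$. In each row of the kernel, round the entries down to multiples of $1/q$ and add the remainder to an originally positive entry. Each row moves by at most $\zeta$ in total variation, and no new path becomes possible. Couple the two tasks step by step. ∎

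## B Proof of Proposition 1 and Theorem 3(i)

**Step 1: Finiteness.** Play an action that is optimal for $\psi(\tau_t)$. Gaps are at most one, so (5) proves Theorem 3(i).

For an arbitrary task, take $D=H$ and let $\beta$ be the smallest positive distance between states in a layer, or $1$ if there is none. States at distance zero have the same $Q^*$, by backward induction. The same argument then gives $\Gamma<\infty$.

**Step 2: Shape.** Monotonicity is immediate. Mixing two sensors and announcing the choice in $o_1$ averages both $\Delta$ and $C$, so $\rho$ is concave.

Let $Z_\theta$ be the announced mixture that uses $Z$ with probability $\theta$ and otherwise uses the perfect sensor $o_t=s_t$. Then $\Delta(Z_\theta)=\theta\Delta(Z)$ and $C(Z_\theta)=\theta C(Z)$. Hence $\Delta(Z)/C(Z)\le\rho(c)/c\le\Gamma$ whenever $0<c\le C(Z)$. This proves (i).

**Step 3: Recursion.** Consider Markov sensors started at time $t$ with $s_t\sim b$ and no initial observation. Such a sensor specifies, separately for each $a$, a variable $y$ and a continuation started at each $b_y$.

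Its best value is the maximum over $a$ of the expected reward plus continuation value. Its leakage is the maximum over $a$ of $I(s;y)$ plus expected continuation leakage. Since the choices for different actions are separate, the infimum of the best value subject to leakage at most $c$ satisfies (2).

Associate to each $y$ the posterior of $(s,r,s')$, the number $r+W_{t+1}(b_y,c_y)$, and $c_y$ minus the posterior entropy of $s$. These vectors lie in an affine space of dimension at most $S^2|\mathcal R|+1$. By Carathéodory's theorem, their mean is preserved using at most $S^2|\mathcal R|+2$ values of $y$.

Finally, $s_1$ is constant. Postponing the display of $o_1$ to time 2 therefore only removes policies, and increases neither value nor leakage. So $\rho(c)=V^*(s_1)-W_1(\delta_{s_1},c)$. ∎

## C Proof of Theorem 1

The upper bound is Lemma 1 with $\ell=\Delta$ and $F=\rho$.

For the lower bound we may assume $\Gamma>0$. Fix $\eta\in(0,1/2)$ and a Markov sensor $Z$ with $\Delta(Z)>0$, so that $C(Z)>0$. Put

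$$
\theta=\min\Big\{1,\frac{(1-2\eta)\log N}{nC(Z)}\Big\}.
$$

Steps 1 to 4 show that $\mathrm{Risk}(n,N)\ge\theta(\Delta(Z)-o(1))$. Step 5 optimizes over $Z$.

**Step 1: Decoys.** Let $K,L,\bar L$ be the kernels of $Z_\theta$. Factor

$$
K(s',y\mid s,\tau,a)=L(y\mid s,\tau,a)\,B(s'\mid s,\tau,a,y),
$$

with $B$ an arbitrary distribution where $L=0$. We call the variables $o,r,a,\tau$ of $Z_\theta$ *public*.

Environment $E_i$, for $1\le i\le N$, displays $o_t$ together with $N$ states $x_t^1,\dots,x_t^N$, all starting at $s_1$. It evolves by

$$
y_{t+1}\sim L(\cdot\mid x_t^i,\tau_t,a_t),\qquad x^j_{t+1}\sim B(\cdot\mid x^j_t,\tau_t,a_t,y_{t+1})\quad\text{independently over }j.
$$

Given the whole past, $(x^i_{t+1},y_{t+1})$ has law $K$, so $(r_{t+1},x^i_{t+1})$ has law $P(\cdot\mid x^i_t,a_t)$. Thus $E_i$ is an environment for $P$, realized by the encoder that reads $x^i_t$. Let $\Phi$ consist of these $N$ encoders.

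Fix a learner. After its $n$ episodes, run $\hat\pi$ in one test episode, conditioned on $o_1$ announcing $Z$. The loss under the other announcement is nonnegative. The learner's risk in $E_i$ is therefore at least

$$
\theta\big(V^*(s_1)-\mathbb E_i[\text{test return}]\big).\tag{6}
$$

**Step 2: A reference experiment.** Generate all draws from $B$ for copy $j$ from an array $\omega_j$ of independent uniform variables. Then $x^j$ is a function of $\omega_j$ and the public past. Let $u$ be the public transcript of all $n+1$ episodes. It has at most $U$ values, where $\log U=O(n)$.

Let $\mathbb P_i$ be the joint law in $E_i$ of $u$, the arrays and the learner's random seed. Define $\mathbb Q$ in the same way, but with each $y_{t+1}$ drawn from $\bar L(\cdot\mid\tau_t,a_t)$. Given the arrays and the seed, actions are functions of the public past. Hence

$$
\mathbb E_{\mathbb Q}[\text{test return}]\le V^*(s_1)-\Delta(Z),\tag{7}
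$$

and

$$
\frac{d\mathbb P_i}{d\mathbb Q}=\Lambda(\omega_i,u):=\prod_{\text{episodes}}\ \prod_{t=1}^H\frac{L(y_{t+1}\mid x^i_t,\tau_t,a_t)}{\bar L(y_{t+1}\mid\tau_t,a_t)}.
$$

The denominators are positive under $\mathbb P_i$, because every path of $(x^i,\tau)$ is a possible path of $Z_\theta$. For each fixed transcript with positive denominators, $\mathbb E_\omega\Lambda(\omega,u)=1$. Indeed, summing $\prod_tLB=\prod_tK$ over latent paths gives $\prod_t\bar L$.

**Step 3: Covering all transcripts.** Put $X_j(u)=\min\{\Lambda(\omega_j,u),N^{1-\eta}\}$. Let $F(u)\le1$ be its mean over $\omega_j$, and let $\bar X(u)$ be its average over $j$.

For fixed $u$, the $X_j(u)$ are independent and nonnegative, with second moment at most $N^{1-\eta}$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives

$$
\mathbb E\,e^{z(F(u)-\bar X(u))}\le e^{z^2N^{-\eta}/2}\qquad(z\ge0).
$$

By the sub-Gaussian maximal inequality,

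$$
\mathbb E\max_u\,(F(u)-\bar X(u))_+\le\sqrt{2N^{-\eta}\log(U+1)}=o(1),
$$

since $n=N^{o(1)}$. Taking the maximum allows the actual transcript to depend on the arrays through the learner's actions.

Let $\bar{\mathbb P}=N^{-1}\sum_i\mathbb P_i$. Then

$$
\mathrm{TV}(\bar{\mathbb P},\mathbb Q)=\mathbb E_{\mathbb Q}\Big(1-\frac1N\sum_j\Lambda(\omega_j,u)\Big)_+\le\mathbb E_{\mathbb Q}[1-F(u)]+o(1).\tag{8}
$$

**Step 4: The truncation is negligible.** Add a fresh array $\omega_0$. Let $\mathbb P_0$ have density $\Lambda(\omega_0,u)$ with respect to $\mathbb Q\otimes\mathrm{law}(\omega_0)$. Since $1-F(u)=\mathbb E_\omega(\Lambda(\omega,u)-N^{1-\eta})_+$,

$$
\mathbb E_{\mathbb Q}[1-F(u)]\le\mathbb P_0\big(\log\Lambda(\omega_0,u)>(1-\eta)\log N\big).
$$

Under $\mathbb P_0$, the public process is driven by a copy $x^0$ that the learner never sees. Condition on $\omega_1,\dots,\omega_N$ and the learner's seed. Each training episode is then an episode of $Z_\theta$ under a policy that uses only public history.

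By (4), the contribution of such an episode to $\log\Lambda$ has conditional mean at most $\theta C(Z)$ given the earlier episodes. The contribution is zero when the perfect sensor is announced. Otherwise its absolute value is at most a constant $c_Z$, because $Z$ is finite. Its conditional variance is thus at most $\theta c_Z^2$. The test episode contributes at most $c_Z$.

We have $n\theta C(Z)\le(1-2\eta)\log N$. For large $N$, Chebyshev's inequality for the sum of martingale differences bounds the last probability by

$$
\frac{n\theta c_Z^2}{(\eta\log N-c_Z)^2}=O\Big(\frac1{\log N}\Big).
$$

Returns lie in $[0,1]$. Averaging (6) over $i$ and using (7) and (8) gives $\mathrm{Risk}(n,N)\ge\theta(\Delta(Z)-o(1))$.

**Step 5: Choice of the sensor.** It suffices to consider subsequences on which $c_n=\log N/n$ converges to some $c\in[0,\infty]$.

If $c>0$, letting $\eta\downarrow0$ gives $\liminf\mathrm{Risk}\ge\Delta(Z)$ for every $Z$ with $C(Z)\le c$. Hence $\liminf\mathrm{Risk}\ge\rho(c)$, where $\rho(\infty)=\sup\rho$. By concavity and monotonicity, $\rho(c_n)\to\rho(c)>0$.

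If $c=0$, we obtain $\liminf\mathrm{Risk}/c_n\ge\Delta(Z)/C(Z)$ for every $Z$ with $\Delta(Z)>0$. The supremum of these ratios is $\Gamma$, and $\rho(c_n)\le\Gamma c_n$.

**Random data.** By (4), $C(Z)\le A^HI(Z,\mathrm{unif})$. So Proposition 1(i) holds for $\rho_{\rm unif}$, with its own finite slope. Now repeat Lemma 1 and Steps 1 to 5 with uniform training actions and with $I(Z,\mathrm{unif})$ in place of $C(Z)$. ∎

## D Proof of Theorem 2

Step 1 shows that approximate knowledge of the task is enough. Step 2 covers the minimal tasks by countably many small sets. Steps 3 and 4 select one of these sets using $o(n)$ episodes.

**Step 1: Stability.** Call two tasks *$\delta$-close* if all their kernel entries and all their gaps agree within factors $e^{\pm\delta}$. Let $\mathcal U$ be a set of pairwise $\delta$-close, $(H,\beta)$-faithful tasks. Put $\kappa=2H^2A^H/\beta^2$ and assume $5\delta\kappa<1$.

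Fix $P\in\mathcal U$, and let $G(Z,\pi)=\mathbb E^\pi\sum_tg_P(s_t,a_t)$. In an environment whose task lies in $\mathcal U$, the true loss is at most $e^\delta G$.

Let $Z$ be the Markov version of a mixture of such environments. The $(r,s')$-marginal $P_\tau$ of its kernel $K$ is within factors $e^{\pm\delta}$ of $P$. The kernel $K'=K\cdot P/P_\tau$ defines a sensor $Z'$ for $P$. The laws of $(s_t,\tau_t,a_t)$ under $Z$ and $Z'$ agree within factors $e^{\pm(t-1)\delta}$. Hence

$$
\min_\pi G(Z,\pi)\le e^{H\delta}\Delta(Z')\le e^{H\delta}\,\Gamma(P)\,C(Z').\tag{9}
$$

To compare leakages, fix $(\tau,a)$ and abbreviate $L_s=L(\cdot\mid s,\tau,a)$. Then $L'_s=f_sL_s$ for functions $f_s$ with values in $[e^{-\delta},e^\delta]$.

Extend relative entropy to nonnegative measures by $\mathrm{KL}(p\|q)=\sum(p\log(p/q)-p+q)$. Each summand is nonnegative and homogeneous of degree one. For every measure $q$, the mutual information under $Z'$ at $(\tau,a)$ is at most the $Z'$-posterior mean of $\mathrm{KL}(L'_s\|q)$, since the difference is $\mathrm{KL}(\bar L'\|q)$.

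Take $q=f_{s_0}\bar L$, where $s_0=\psi(\tau)$ is the nearest state for $Z'$. Then

$$
\begin{aligned}
\mathrm{KL}(L'_s\|q)&=\mathrm{KL}(f_sL_s\|f_s\bar L)+\sum_yL'_s\log\frac{f_s}{f_{s_0}}+\sum_y(f_{s_0}-f_s)\bar L\\
&\le e^\delta\,\mathrm{KL}(L_s\|\bar L)+5\delta\,\mathbf 1[s\ne s_0].
\end{aligned}
$$

Sum over $t$ under $Z'$. Change measure to $Z$ in the first term, and apply (5) to the second. This gives

$$
C(Z')\le e^{H\delta}C(Z)+5\delta\kappa\,C(Z').
$$

By (9) and Lemma 1, the minimax risk over all realized environments with tasks in $\mathcal U$ is at most

$$
\frac{e^{(2H+1)\delta}}{1-5\delta\kappa}\,\Gamma(P)\,\frac{\log N}{n}.\tag{10}
$$

Randomized learners form a compact simplex, so a minimax learner for $\mathcal U$ exists. It satisfies (10) for every $P\in\mathcal U$ simultaneously.

**Step 2: A countable cover.** For a minimal task $P_0$, let $\mathcal U$ be the set of tasks that are $\delta/2$-close to it. This set is compact. For small $\delta$, its members are minimal with a common $\beta>0$, and the first factor in (10) is at most $1+\eta$.

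The set $\mathcal U$ is a neighborhood of $P_0$ among tasks with the same pattern of zeros in their kernels and gaps. There are finitely many patterns. By the Lindelöf property, countably many such sets $\mathcal U_1,\mathcal U_2,\dots$ cover all minimal tasks.

Write $d(P,P')$ for the distance $d_H$ between start states. It is continuous in the kernels. Suppose two minimal tasks have $d=0$. The zero-cost couplings in (3) pair every state of either task with a state of the other at distance zero. Minimality makes this pairing a bijection, and the couplings show that it preserves the kernels. The two tasks are therefore relabelings of each other.

Consequently, for minimal $P$, each $\mathcal U_j$ either contains a relabeling of $P$ or lies at positive $d$-distance from $P$.

**Step 3: Estimating the task.** Apply Lemma 1 to the union of $\mathcal M_\zeta$, with $n_1$ episodes and $\zeta=1/(4Hn_1^2)$. A decision is a map from $o_1$ to a task in $\mathcal M_\zeta$. Its loss is the expected squared $d$-distance to the true task.

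Choosing the start state nearest to $\tau_1$ has loss at most $2HA^HC(Z)$, by Lemma 2 and the triangle inequality. One further episode supplies $o_1$. With Lemma 3, we obtain an estimator such that, for every task and realized sensor,

$$
\mathbb E\,d(\hat P,P)^2=O\big((\log N+\log n_1)/n_1\big).
$$

Let $\nu=n/\log N$. Run this estimator independently $m=\lceil\nu^{1/3}\rceil$ times, with $n_1=\lceil\nu^{1/3}\log N\rceil$. This uses $o(n)$ episodes. For large $\nu$, each estimate is within $\nu^{-1/8}$ of $P$ with probability at least $3/4$.

Let $\mathcal C$ be the set of tasks within $\nu^{-1/8}$ of more than half the estimates. By Hoeffding's inequality, $P\in\mathcal C$ except with probability $e^{-m/8}=o(1/\nu)$. When $P\in\mathcal C$, all its relabelings are in $\mathcal C$, and every member of $\mathcal C$ is within $2\nu^{-1/8}$ of $P$.

**Step 4: The learner.** Choose the first $\mathcal U_j$ that meets $\mathcal C$, or $\mathcal U_1$ if there is none. Suppose $P\in\mathcal C$ and $\nu$ exceeds a threshold depending on $P$. By Step 2, the chosen set is then the first one containing a relabeling of $P$.

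Close $\Phi$ under relabelings, which increases $\log N$ by at most a constant. Run the minimax learner for $\mathcal U_j$ on the remaining $n-o(n)$ episodes. Relabeling preserves $\Gamma$, so (10) gives the stated bound. The failure event adds only $o(1/\nu)$. ∎

## E Proof of Theorem 3(ii)

Let $\mathcal M$ be a finite set of $(D,\beta)$-faithful tasks, and let $Z$ be a sensor for its union. Write $C=C(Z)$ and $\delta=32DA^DC/\beta^2$. We first show that

$$
\Delta(Z)\le22H\sqrt{SA\delta}\le\frac{125H}{\beta}\sqrt{SDA^{D+1}C}.\tag{11}
$$

By conditioning on $o_1$ and using concavity, we may assume that $o_1$ is constant. We may also assume $\delta\le1$. Denote states of the union by $x$, the task of the episode by $M$, and the law of $M$ by $p$.

Call $(x,\tau)$ *bad* if $d_D(x,\tau)>\beta/8$. By Lemma 2, this has probability at most $\delta$ at each time, under every policy.

For $M'\in\mathcal M$, let $\mu_{M'}(x)$ be the unique state of $M'$ within $\beta/4$ of $x$, or $\bot$ if there is none. Set $f(x,a,M')=1$ if $\mu_{M'}(x)=\bot$. Otherwise, let $f(x,a,M')$ be the total variation distance between $P(\cdot\mid\mu_{M'}(x),a)$ and the law of $(r,\mu_{M'}(x'))$ under $P(\cdot\mid x,a)$.

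**Step 1: Two independent tasks agree along any fixed policy.** Fix a possibly randomized policy, and let $M'\sim p$ be independent of the episode. We claim that

$$
\mathbb E\,f(x_t,a_t,M')^2\le49\delta.\tag{12}
$$

Draw $\tilde x_t$ independently from the posterior of $x_t$ given $\tau_t$, and let $\tilde M$ be its task. Then $(\tilde x_t,\tau_t,a_t)$ has the same law as $(x_t,\tau_t,a_t)$. If neither $(x_t,\tau_t)$ nor $(\tilde x_t,\tau_t)$ is bad, then $\mu_{\tilde M}(x_t)=\tilde x_t$.

Draw successors $(x',y)$ and $(\tilde x',\tilde y)$ from $K$ at these two states. Couple them so that

$$
\Pr(y\ne\tilde y)\le\epsilon(x_t,\tau_t,a_t)+\epsilon(\tilde x_t,\tau_t,a_t),
$$

with $\epsilon$ as in Lemma 2. If $y=\tilde y$ and neither successor pair is bad, then $(r,\mu_{\tilde M}(x'))=(\tilde r,\tilde x')$.

Thus $f(x_t,a_t,\tilde M)$ is at most a sum of six terms: two indicators of bad pairs, two conditional probabilities of bad successors, and the two values of $\epsilon$. The first four have second moment at most $\delta$. The last two have second moment at most $C/2$. So

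$$
\mathbb E\,f(x_t,a_t,\tilde M)^2\le24\delta+6C.
$$

The relative entropy of the law of $(x_t,\tau_t,a_t,\tilde M)$ with respect to that of $(x_t,\tau_t,a_t,M')$ is $I(M;\tau_t)$. This is at most $C$ by the chain rule, since $o_1$ is constant and $M$ is a function of each $x_j$.

For any $h$ with values in $[0,1]$, the Donsker–Varadhan inequality and $e^{-h}\le1-h/2$ give $\mathbb E_{Q_2}h\le2\,\mathbb E_{Q_1}h+2\,\mathrm{KL}(Q_1\|Q_2)$. Taking $h=f^2$ bounds the left side of (12) by $48\delta+14C\le49\delta$.

**Step 2: The policy may depend on the second task.** Let $\pi_{M'}$ play an optimal action for the state of $M'$ nearest to the history. For a state $x$ of task $M$, let $w(x,a,M')\in[0,1]$ be the probability under $\pi_{M'}$, conditional on $M$, that $(x_t,a_t)=(x,a)$. Two applications of Cauchy–Schwarz give

$$
\begin{aligned}
\mathbb E_{M'}\mathbb E^{\pi_{M'}}f(x_t,a_t,M')&=\mathbb E_M\sum_{x\in M,\,a}\mathbb E_{M'}[wf]\\
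&\le\Big(SA\;\mathbb E_M\sum_{x\in M,\,a}\mathbb E_{M'}[w]\;\mathbb E_{M'}[f^2]\Big)^{1/2}\le7\sqrt{SA\delta}.
\end{aligned}
$$

The last inequality is (12) for the policy that privately draws $M''\sim p$ and follows $\pi_{M''}$.

**Step 3: Value.** Fix $M'$. Put $v(x)=V^*(\mu_{M'}(x))$, with $V^*(\bot)=0$. If $(x_t,\tau_t)$ is not bad and $\mu_{M'}(x_t)\ne\bot$, then $\mu_{M'}(x_t)$ is within $3\beta/8$ of $\tau_t$. It is therefore the state of $M'$ nearest to $\tau_t$, and $\pi_{M'}$ acts optimally for it. In all cases,

$$
v(x_t)\le\mathbb E[r_{t+1}+v(x_{t+1})\mid x_t,a_t]+2f(x_t,a_t,M')+\mathbf 1[(x_t,\tau_t)\text{ is bad}].
$$

Moreover, $v(x_1)$ is at least the optimal value of $M'$ minus $f(x_1,a_1,M')$.

Sum over $t$ and average over $M'$, which has the same law as $M$. The average loss of $\pi_{M'}$ is at most $H\delta+21H\sqrt{SA\delta}$. This proves (11).

**Step 4: All faithful tasks.** Apply Lemma 3 with $\zeta=\beta/(4Hn^2)$. Rounding a $(D,\beta)$-faithful task gives a $(D,\beta/2)$-faithful one. Let $\mathcal M$ be the set of these rounded tasks, so that $\log|\mathcal M|\le\lambda_n$.

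Lemma 1 and (11), with margin $\beta/2$ and $N|\mathcal M|$ encoders, give the first term of the bound. Undoing the rounding costs at most $(n+2)H\zeta\le1/n$. ∎

## F Proofs of Propositions 2 and 3

**Copying task.** Consider any sensor and the policy that guesses the more likely bit. Let $p_t\le1/2$ be its conditional error probability. Its loss is $T^{-1}\sum_t\mathbb E\,p_t\le1/2$.

The reward reveals the bit, so step $t$ leaks the binary entropy of $p_t$, which is at least $2p_t\log2$. This proves the upper bound on $\rho$. The sensor that shows nothing has $\Delta=1/2$ and $C=T\log2$, and its mixtures $Z_\theta$ attain the bound.

For random data, use the sensor that shows the current bit until correct guesses outnumber wrong ones by $T/2$, and shows nothing afterwards. Once the sensor is blank, this lead is a martingale. Every policy therefore has expected final lead at most $T/2$, and value at most $3/4$.

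Under uniform actions the lead is a simple random walk. By the maximal Hoeffding inequality, it reaches $T/2$ with probability at most $e^{-T/8}$. Only blank steps leak, each by $\log2$. Hence $I(Z,\mathrm{unif})\le Te^{-T/8}$. ∎

**Lock: construction.** Take $H=1+\lceil2D+\log_2(4/\beta^4)\rceil$. Actions and keys lie in $\mathbb Z_A$. The states are *dead*, $\mathrm{main}(k)$, and $\mathrm{side}(j,k)$ for $1\le j<D$. Each transition draws a fresh uniform key.

The first step pays nothing and leads to a main state. Every later step pays a *coin* worth $1/(2H)$ with probability $1/2$, unless stated otherwise. The transitions are as follows.

- In $\mathrm{main}(k)$, action $k$ leads to a main state. At step $H$ it pays an additional bonus of $1/2$.
- In $\mathrm{main}(k)$, action $k+1$ leads to $\mathrm{side}(D-1,\cdot)$.
- In $\mathrm{side}(j,k)$, action $k$ leads to $\mathrm{side}(j-1,\cdot)$.
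- A move to $\mathrm{side}(0,\cdot)$ means that the current coin has probability $1/2+\beta$ and the next state is dead.
- All other moves lead to dead. Side states that cannot finish in time are identified with dead, as is all of layer $H+1$.

**Lock: faithfulness.** Fix a first action and an event concerning the $j$th reward from now, where $j\le D$. By induction in (3), the largest achievable probability of this event is 1-Lipschitz in $d_D$.

Action $k$ and the $j$th coin separate $\mathrm{side}(j,k)$ from every other state by $\beta$. If at least $D$ steps remain, action $k+1$ and the $D$th coin separate $\mathrm{main}(k)$ from dead and from the other main states by $\beta$. If fewer steps remain, action $k$ and the bonus separate them by one.

**Lock: loss and leakage.** Use the sensor that shows nothing. Every key must then be guessed. The bonus has probability at most $A^{1-H}\le\beta^4A^{-2D}/4$. A biased coin is reached at most once, with probability at most $\sum_{i\ge0}A^{-i-D}\le2A^{-D}$. Therefore

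$$
\Delta(Z)\ge\frac12-\frac{\beta}{2H}-\frac{A^{1-H}}2\ge\frac14.
$$

A biased coin has relative entropy at most $4\beta^2$ from a fair one, so the coins leak at most $8\beta^2A^{-D}$ in total. The bonus leaks at most its entropy. The binary entropy of $p$ is at most $2\sqrt p$, so this is at most $\beta^2A^{-D}$. Hence $C(Z)\le9\beta^2A^{-D}$. ∎
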